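# Minimax Effect Estimation under Markovian Interference via Complex-Weighted Steady-State Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B test on a system with shared state settles into a steady state that neither arm would produce alone. Differences-in-Qs removes the resulting bias to first order in the per-step influence $\delta$ of the treatment, but the best accuracy available to an arbitrary estimator has remained open. We determine it for state spaces of unrestricted size. For chains that refresh with probability $\gamma=1/\tau$ per step, the minimax mean squared error after $T$ steps is $T^{-\alpha+o(1)}$. The exponent is the unique point at which a complex interpolation norm on $\mathbb C^2$ equals one, and a mixture of complex importance weights attains it. We have $\alpha<1$ for every $\delta>0$, even with fully observed states. Ordinary importance weighting has the optimal exponent exactly when $\delta\ge(1-\gamma)/2$. For small $\delta\tau$ we also give matching finite-sample bounds under geometric mixing alone. Up to logarithms, the difference in means is minimax for $\tau\le T\le\delta^{-2}$, truncated Differences-in-Qs is minimax for $\delta^{-2}\le T\le\delta^{-4}/\tau$, and higher-order corrections take over in turn.

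## 1 Introduction

At each step, a platform assigns one arriving request to treatment or control by a fair coin. The assignment changes a shared state, such as inventory or available drivers, and so affects later requests. The platform wants the difference in long-run reward between always treating and never treating. Its log describes a third regime, the steady state of the experiment.

Farias, Li, Peng and Zheng [2] introduced this problem as *Markovian interference*. Suppose one assignment moves the next-state law by at most $\delta$. Their Differences-in-Qs (DQ) estimator then has bias $O(\delta^2)$, and its variance stays moderate on very large state spaces. They also show that unbiased estimators can have exponentially larger variance. These results compare particular points of a bias–variance trade-off. They leave open whether DQ is optimal among all estimators, and how fast the error can fall once its bias dominates.

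We answer both questions, starting from an idea of Liu and Zhang [1]. In their lower bound for online configuration, a slowly mixing latent bit yields new information only when it is *refreshed*, so the divergence between two logs can be charged to refresh events. We let the redrawn bit depend on a sparse, hidden selection of earlier assignments. Its bias can then be large under full treatment and nearly invisible under coin flips. Counting redraws as in [1] gives a finite-sample frontier. Hiding the refresh times gives the exact rate exponent.

**Contributions.** **(1)** For every refresh probability and interference strength, we identify the minimax exponent and construct an estimator that attains it. **(2)** We bound this exponent explicitly, show that root-$T$ estimation is impossible for every $\delta>0$, and locate the exact threshold below which importance weighting is suboptimal. **(3)** Under the mixing condition of [2], we prove that each order of bias correction is minimax, up to logarithms, over an explicit range of sample sizes.

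Section 2 discusses earlier work. Section 3 defines the model. Section 4 presents the estimators and guarantees, and Section 5 concludes. The appendices contain all proofs.

## 2 Related Work

**① Experiments with interference.** DQ and the perturbation expansion behind it are due to [2]. Monte Carlo and truncated versions appear in [3, 4]. Our fixed-order weights have the form of the low-order interaction estimator of [5]. Switchback designs attain mean squared error $O(\log T/T)$ under geometric mixing [6], but they require control of the assignment schedule. Minimax theory for static networks is developed in [7]. We know of no earlier lower bound over all estimators that captures the dependence on $\delta$ in the model of [2].

**② Steady-state off-policy evaluation.** Root-$T$ evaluation is possible when stationary density ratios and value functions can be estimated well [8]. Weak distributional overlap is treated in [9]. The closest result is that of Hu and Wager [10]. For hidden states, mixing time $t_{\rm mix}$ and policy ratios bounded by $e^{\zeta}$, they obtain the minimax exponent $2/(2+\zeta t_{\rm mix})$ by partial-history importance weighting. That exponent does not improve when the treatment is weak. It is the large-$\delta$ endpoint of ours.

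**③ Linear functionals and analytic continuation.** Duality between linear estimators and two-point bounds goes back to Donoho and Liu [11]. Three-circles and three-lines arguments give rates for population recovery [12, 13], which also involves an erasure channel. We use Calderón's interpolation method [14, 15], Carleman's classical extrapolation device, and the standard Fourier comparison between complex and real interpolation. Making observations uninformative by splitting them into many labels is also a known technique [16, 17].

**Table 1: Guarantees for a fair-coin experiment, with $\gamma$ and $\delta$ fixed.** Logarithmic factors are omitted.

| Method | Mean squared error | Matching lower bound |
|---|---|---|
| Difference in means | $(\delta\tau)^2+O(1/T)$ | Theorem 2, for a range of $T$ |
| DQ [2] | $(\delta\tau)^4+O(1/T)$ | Theorem 2, for a range of $T$ |
| Importance weighting [10] | $T^{-2/(2+t_{\rm mix}\log2)}$ | [10], for unrestricted $\delta$ |
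| **Complex weighting** | $T^{-\alpha(\gamma,\delta)}$ | **Theorem 1, for every $\delta$** |

## 3 Operational Setup and Minimax Target

We first describe the log and the estimand, then the two model classes.

### 3.1 Experiment Logs and the Target Effect

A model consists of a finite state space, an arbitrary initial law, transition kernels $P_+,P_-$, and a reward $r(s,w)\in[-1,1]$. At step $t$, the assignment $W_t\in\{+1,-1\}$ is a fresh fair coin. The reward is $Y_t=r(S_t,W_t)$, and $S_{t+1}\sim P_{W_t}(S_t,\cdot)$. The log is $(S_t,W_t,Y_t)_{t\le T}$, with $T\ge3$.

Write $P=(P_++P_-)/2$, $D=(P_+-P_-)/2$ and $r_w=r(\cdot,w)$. Let $\pi$ and $\pi_w$ be the stationary laws of $P$ and $P_w$. The target is
$$\Delta=V_+-V_-,\qquad V_w=\pi_wr_w .$$

### 3.2 Weak Interference and Refresh

Fix $\gamma\in(0,1)$ and $0<\delta\le1-\gamma$. Throughout,
$$\tau=1/\gamma,\qquad\lambda=1-\gamma,\qquad a=\lambda-\delta .$$
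We use three conditions.

- **(A1) Weak interference.** $\mathrm{TV}(P_+(s,\cdot),P_-(s,\cdot))\le\delta$ for all $s$.
- **(A2) Refresh.** There is a law $\nu$ with $P_w(s,\cdot)\ge\gamma\nu$ for all $s,w$. This is Doeblin's condition.
- **(A2′) Geometric mixing.** For a constant $C_0\ge1$, $\|mP^k\|_1\le C_0\lambda^k\|m\|_1$ for all $k$ and all row vectors $m$ with zero sum.

Let $\mathcal M$ be the class satisfying (A1) and (A2), and $\mathcal G$ the class satisfying (A1) and (A2′). Up to a factor of two in $C_0$, the conditions defining $\mathcal G$ are those of [2].

Every model in $\mathcal M$ has kernels $Q,R_+,R_-$ with
$$P_w(s,\cdot)=\gamma\nu+aQ(s,\cdot)+\delta R_w(s,\cdot).\tag{1}$$
Indeed, $\min\{P_+(s,\cdot),P_-(s,\cdot)\}-\gamma\nu$ is nonnegative with mass at least $a$, and scaling it down defines $aQ(s,\cdot)$. Thus each step refreshes the state, ignores the assignment, or reads it. In particular $\mathcal M\subseteq\mathcal G$, already with $C_0=1$.

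The minimax risk is
$$\mathcal R_T=\inf_{\widehat\Delta}\ \sup_{\mathcal M}\ \mathbb E(\widehat\Delta-\Delta)^2 .$$
The supremum includes all finite state spaces. The estimator may know $\gamma$, $\delta$, the state space and the reward function.

## 4 Optimal Weighting and Minimax Guarantees

We introduce a family of weighted estimators and identify the exact exponent. We then evaluate the exponent and give the finite-sample frontier.

### 4.1 History-Weighted Evaluation

For $K\ge1$ and $\psi:\{\pm1\}^K\to\mathbb R$, define
$$\widehat V_w=\frac1{T-K}\sum_{t=K+1}^TY_t(1+wW_t)\,\psi(wW_{t-1},\dots,wW_{t-K}),\qquad\widehat\Delta_\psi=\widehat V_+-\widehat V_- .$$
If $T<2K$, set $\widehat\Delta_\psi=0$. Unless stated otherwise, $K=\lceil\tau\log T\rceil$. These estimators never use the states.

Let $\|\cdot\|$ denote the $L^2$ norm under fair coins. Let $\mu_\psi$ be the mean of a summand of $\widehat V_+$ when the chain starts from $\pi$.

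**Lemma 1 (Weighted scores).** *Under (A2′) and $T\ge2K$,*
$$\mathbb E(\widehat V_+-\mu_\psi)^2\le36(K+C_0\tau)\|\psi\|^2/T.$$
*The map $\psi\mapsto\mu_\psi$ is linear. For a possibly complex product $\psi(w)=\prod_ih_i(w_i)$,*
$$\mu_\psi=\pi M_K\cdots M_1r_+,\qquad M_i=\tfrac12\{h_i(+)P_++h_i(-)P_-\}.\tag{2}$$

### 4.2 The Exact Rate Exponent

View $z=(z_+,z_-)\in\mathbb C^2$ as a complex assignment law, with kernel $P_z=z_+P_++z_-P_-$ and importance weight $2z_w$. Full treatment is $e_+=(1,0)$. Define two norms:
$$N_0(z)=a|z_++z_-|+\delta(|z_+|+|z_-|),\qquad N_1(z)=\sqrt{2|z_+|^2+2|z_-|^2}.$$
By (1), $P_z$ preserves zero sums and
$$\|mP_z\|_1\le N_0(z)\|m\|_1\quad\text{for zero-sum }m.\tag{3}$$
So $N_0$ controls bias. The norm $N_1$ is the $L^2$ size of the weight and controls variance.

Call a map $Z$ from the strip $0\le\operatorname{Re}\zeta\le1$ to $\mathbb C^2$ *admissible* if it is bounded, continuous, and analytic in the interior. For $0<\theta<1$, the complex interpolation norm is
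$$N_\theta(z)=\inf_{Z(\theta)=z}\ \max\Big\{\sup_{y\in\mathbb R}N_0(Z(iy)),\ \sup_{y\in\mathbb R}N_1(Z(1+iy))\Big\},$$
with the infimum over admissible $Z$. Appendix A.2 shows that there is a unique $\alpha=\alpha(\gamma,\delta)\in(0,1)$ with
$$N_\alpha(e_+)=1.\tag{4}$$

Choose an admissible $Z$ with $Z(\alpha)=e_+$ and both boundary suprema at most $1+1/K$. Let $\omega$ be the harmonic measure of the strip at $\alpha$. The *complex weight* is
$$\psi^\star(w)=1+\sum_{k=1}^Kw_k\operatorname{Re}\int_{\operatorname{Re}\zeta=1}T^{(\zeta-\alpha)/2}\prod_{i<k}2Z_{w_i}(\zeta)\,d\omega(\zeta).\tag{5}$$

**Theorem 1 (Exact minimax exponent).** *For every $\gamma\in(0,1)$ and $0<\delta\le1-\gamma$,*
$$\mathcal R_T=T^{-\alpha+o(1)}\qquad(T\to\infty).$$
*Moreover, with a universal constant $C$ and for all $T\ge3$,*
$$\sup_{\mathcal M}\mathbb E(\widehat\Delta_{\psi^\star}-\Delta)^2\le C(\tau\log T)^2\,T^{-\alpha}.$$

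Since $\alpha<1$, every positive amount of interference rules out the root-$T$ rate. Observing the states does not change the exponent. The upper bound is proved in Appendix B.1 and the lower bound in Appendix C.3.

### 4.3 Explicit Bounds and the Importance-Weighting Threshold

Put $\beta=2(1-\alpha)/\alpha$. By Theorem 1, root mean squared error $\varepsilon$ takes $\varepsilon^{-2-\beta+o(1)}$ steps.

**Proposition 1 (Size of the exponent).**

1. *$\beta\le\log2/\log(1/\lambda)$, with equality if and only if $\delta\ge\lambda/2$.*
2. *The number $\sigma=\beta/(1+\beta)$ satisfies $(\lambda-\delta)^\sigma+\delta^\sigma\le1\le\lambda^\sigma+\delta^\sigma$.*
3. *If $\gamma,\delta\le1/8$ and $L=\log(1+\gamma/\delta)$, then*
$$\frac37\cdot\frac{\log(\tau L)}L\le\beta\le e\cdot\frac{\log(\tau L)}L .$$

The bound in part 1 corresponds to the exponent of [10] with $\zeta=\log2$ and $t_{\rm mix}=1/\log(1/\lambda)$. Below the threshold, the improvement can be large. For $\gamma=0.1$ and $\delta=0.01$, part 2 gives $0.56<\alpha<0.59$, whereas importance weighting has exponent about $0.23$. The proof is in Appendix D.

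### 4.4 The Finite-Sample Bias–Variance Frontier

Theorem 1 fixes $\gamma$ and $\delta$ as $T$ grows. For shorter experiments, consider the order-$j$ weight
$$\psi_j(w)=\sum_{B\subseteq[K],\ |B|\le j}\ \prod_{i\in B}w_i .$$
Order zero is the inverse-propensity difference in means. Order one averages $2Y_t(W_t+\dots+W_{t-K})$, the truncated Monte Carlo form of DQ.

**Theorem 2 (Cost of each order of correction).** *Let $\tau\ge2$, $C_0\delta\tau\le1/2$ and $j\ge0$. There are constants $C=C(j,C_0)$ and $c=c(j)>0$ such that*
$$\sup_{\mathcal G}\mathbb E(\widehat\Delta_{\psi_j}-\Delta)^2\le C\Big\{(\delta\tau)^{2j+2}+\frac{(\tau\log T)^{j+1}}T\Big\},\tag{6}$$
$$\mathcal R_T\ge c\min\Big\{(\delta\tau)^{2j},\frac{\tau^{j+1}}T\Big\}.\tag{7}$$

Thus no estimator can improve on the bias of order $j-1$ without paying the variance of order $j$. Applying (7) with $j$ and with $j+1$ gives the following.

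**Corollary 1 (Optimality ranges).** *Under the conditions of Theorem 2, suppose*
$$\tau(\delta^2\tau)^{-j}\le T\le\tau(\delta^2\tau)^{-j-1}.$$
*Then the minimax risk over either $\mathcal M$ or $\mathcal G$ is $(\delta\tau)^{2j+2}+\tau^{j+1}/T$, up to constants and a factor $(\log T)^{j+1}$, and $\widehat\Delta_{\psi_j}$ attains it.*

These ranges cover all $T\ge\tau$. The range for DQ is $\delta^{-2}\le T\le\delta^{-4}/\tau$. Theorem 2 is proved in Appendices B.2 and C.2.

## 5 Conclusion

The accuracy of a fair-coin experiment on a refreshing Markov system is governed by interpolation between a mixing norm and a variance norm. An analytic function for this problem gives the estimator, and one for its dual gives the hard instance. DQ is minimax over an explicit range of sample sizes. Beyond that range the error keeps falling, but never at the root-$T$ rate.

## Appendix A. Technical Foundations and Proof Roadmap

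This appendix states the interpolation facts we use and proves Lemma 1. Appendix B proves the upper bounds. Appendix C builds one hard family and derives both lower bounds from it. Appendix D evaluates the exponent.

### A.1 Interpolation Facts

The following hold for any two norms on $\mathbb C^2$ [14, 15]. Duals are taken under the pairing $z_+\ell_++z_-\ell_-$.

- **(I1)** For admissible $Z$, $N_\theta(Z(\theta))\le\sup_yN_0(Z(iy))^{1-\theta}\sup_yN_1(Z(1+iy))^\theta$. This follows by multiplying $Z$ by a scalar exponential.
- **(I2)** The dual of $N_\theta$ is the interpolation norm of the duals $N_0^*,N_1^*$ [15, §4.5].
- **(I3)** For $z\ne0$, $\log N_\theta(z)$ is convex in $\theta\in(0,1)$. This follows from (I1) and the reiteration theorem [15, §4.6].
- **(I4)** Interpolating $p_0|\xi_0|+p_1|\xi_1|$, where $p_0,p_1>0$, with the Euclidean norm gives $\big(\sum_i(p_i^{1-\theta}|\xi_i|)^q\big)^{1/q}$, where $1/q=1-\theta/2$ [15, §5.5].

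In our case $N_1^*(\ell)^2=(|\ell_+|^2+|\ell_-|^2)/2$, and
$$N_0^*(\ell)\le1\iff\ell_\pm=ac_0+\delta c_\pm\ \text{ for some }|c_0|,|c_+|,|c_-|\le1.\tag{8}$$
To see (8), note that the set on the right is compact, convex and balanced, and has support function $N_0$.

### A.2 Existence of the Exponent

Apply (I1) to the constant $e_+$. Then apply (I1) and (I2) to the constant functional $(\delta,0)$. This gives
$$\delta^{1-\theta}2^{\theta/2}\le N_\theta(e_+)\le\lambda^{1-\theta}2^{\theta/2}.\tag{9}$$
Hence $\log N_\theta(e_+)$ is negative near $0$ and positive near $1$. It is convex by (I3), so it has exactly one zero $\alpha$. It is negative before $\alpha$ and positive after.

### A.3 Proof of Lemma 1

Equation (2) follows by summing over the assignments in time order, using $\mathbb E[Y_t(1+W_t)\mid S_t]=r_+(S_t)$.

Let $X_t$ be the summand of $\widehat V_+$, and put $\phi(s)=\mathbb E[X_t\mid S_{t-K}=s]$. Then $|\phi|\le\|\psi\|$, $\mu_\psi=\pi\phi$ and $\mathbb EX_t^2\le2\|\psi\|^2$. Therefore $\mathbb E(X_t-\mu_\psi)^2\le6\|\psi\|^2$. By Cauchy–Schwarz, the same bound holds for every cross term with $|t-t'|\le K$.

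For $t'=t+K+1+l$ with $l\ge0$, condition on the history through $S_{t+1}$. By (A2′), the conditional mean of $X_{t'}-\mu_\psi$ is at most $2C_0\lambda^l\|\psi\|$ in absolute value. That cross term is therefore at most $6C_0\lambda^l\|\psi\|^2$. Summing gives
$$\mathbb E(\widehat V_+-\mu_\psi)^2\le\frac{6(2K+1+2C_0\tau)\|\psi\|^2}{T-K},$$
and $T-K\ge T/2$ completes the proof. ∎

## Appendix B. Proofs of the Upper Bounds

Both classes are symmetric in the two arms, so it suffices to bound the error of $\widehat V_+$. If $T<2K$, the claimed bounds follow from $|\Delta|\le2$. Assume $T\ge2K$.

### B.1 Complex Weights: Upper Bound in Theorem 1

**Expansion of the target.** Since $\pi P_+-\pi=\pi D$, telescoping gives
$$V_+=\pi r_++\sum_{k\ge1}\Phi_k(\alpha),\qquad\Phi_k(\zeta)=\pi DP_{Z(\zeta)}^{k-1}r_+ .$$
The vector $\pi D$ has zero sum and $\|\pi D\|_1\le\delta$. By (3), the terms with $k>K$ total at most $\delta\tau\lambda^K\le\tau/T$.

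**Bias.** The function $T^{(\zeta-\alpha)/2}\Phi_k(\zeta)$ is bounded and continuous on the strip, and analytic inside. Hence
$$\Phi_k(\alpha)=\int_{\operatorname{Re}\zeta\in\{0,1\}}T^{(\zeta-\alpha)/2}\Phi_k(\zeta)\,d\omega(\zeta).$$
The left side is real. By (2), the $k$th term of (5) contributes to $\mu_{\psi^\star}$ exactly the real part of the integral over $\operatorname{Re}\zeta=1$. On the other line, (3) gives $|\Phi_k|\le\delta(1+1/K)^K\le e\delta$ for $k\le K$. Since $\omega$ is a probability measure,
$$|\mu_{\psi^\star}-V_+|\le e\delta KT^{-\alpha/2}+\tau/T .$$

**Variance.** The $k$th term of (5) is $w_k$ times a function of $w_1,\dots,w_{k-1}$, so the terms are orthogonal. By Minkowski's inequality and the bound on $N_1$, each has norm at most $eT^{(1-\alpha)/2}$. Thus $\|\psi^\star\|^2\le1+e^2KT^{1-\alpha}$. Lemma 1 and $\tau\le K$ now give mean squared error $O(K^2T^{-\alpha})$. ∎

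### B.2 Fixed-Order Weights: Proof of (6)

For $B\subseteq[K]$, let $f(B)$ be the expression (2) with $M_i=D$ for $i\in B$ and $M_i=P$ otherwise. Then
$$\mu_{\psi_j}=\sum_{|B|\le j}f(B),\qquad\pi P_+^Kr_+=\sum_{B\subseteq[K]}f(B).$$
The leading factors $P$ fix $\pi$. Each factor $D$ multiplies the $\ell_1$ norm by at most $\delta$ and produces a zero-sum vector. Applying (A2′) to the run of factors $P$ after each $D$ gives
$$|f(B)|\le(C_0\delta)^{|B|}\lambda^{\max B-|B|}\qquad(B\ne\emptyset).\tag{10}$$
Summing over the run lengths yields $\sum_{|B|=i}|f(B)|\le(C_0\delta\tau)^i$.

The same expansion of $(P+D)^k$ shows that, for zero-sum $m$,
$$\|mP_+^k\|_1\le C_0(\lambda+C_0\delta)^k\|m\|_1\le C_0e^{-\gamma k/2}\|m\|_1 .$$
So $\pi_+$ is unique and $|\pi P_+^Kr_+-V_+|\le2C_0T^{-1/2}$. The bias is at most $2(C_0\delta\tau)^{j+1}+2C_0T^{-1/2}$. Finally, $\|\psi_j\|^2=\sum_{i\le j}\binom Ki\le(K+1)^j$, and Lemma 1 gives (6). ∎

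## Appendix C. Lower Bounds: A Refreshing Hard Family

### C.1 Construction and Information Bounds

For $k\ge1$ and $F:\{0,+,-\}^k\to\mathbb C$, define a function on $\{\pm1\}^k$ by
$$g_F(w)=\sum_xF(x)\prod_{i=1}^k\big(a\mathbf 1\{x_i=0\}+\delta\mathbf 1\{x_i=w_i\}\big).$$
Write $g_F(+)$ for its value at $(+,\dots,+)$.

**Lemma 2 (From response functions to experiments).** *Let $F$ be real with $|F|\le1$, and put $g=g_F$.*

*(a) If $\gamma T\lambda^{-2k}\|g\|^2\le1/2$, then $\mathcal R_T\ge\lambda^2g(+)^2/512$.*

*(b) If $T\|g\|^2\le1/2$, then $\mathcal R_T\ge\gamma^2\lambda^2g(+)^2/32$.*

*Proof.* **Instance.** The state is $(d,x)$. Here $d\in\{\pm1\}$ is a displayed bit, and the register $x$ is a word over $\{0,+,-\}$ of length at most $k$. Initially $d$ is fair and $x$ is empty. The reward is $d\,\mathbf 1\{w=+\}$.

Each step draws three independent markers: a *refresh* with probability $\gamma$, a *tick* with probability $\rho$, and a *read* with probability $\delta/\lambda$. The update under assignment $w$ is as follows.

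- On a refresh, empty the register and redraw $d$ fairly.
- Otherwise, if $|x|<k$, append $w$ on a read and $0$ without one. Redraw $d$ fairly on a tick, and keep it otherwise.
- Otherwise $|x|=k$. On a tick, draw $d$ with mean $F(x)$ and empty the register. We call this a *release*. Without a tick, nothing changes.

The refresh gives (A2). The update uses $w$ with probability at most $\delta$, which gives (A1). We take $\rho=\gamma$ for part (a) and $\rho=1$ for part (b). The null model is the same construction with $F=0$, and its effect is zero.

**Steady-state target.** Clearly $V_-=0$. Let $\eta=1-\lambda(1-\rho)$ be the probability that $d$ is redrawn. Under $\pi_+$, let $p\ge\gamma$ be the probability of an empty register. The balance equations give
$$\sum_{|x|=k}\pi_+(x)F(x)=\frac{p\,g(+)}\eta,\qquad V_+=(1-\eta)V_++\lambda\rho\,\frac{p\,g(+)}\eta .$$
Thus $\Delta=\lambda\rho p\,g(+)/\eta^2$. In part (a), $\eta\le2\gamma$ and $|\Delta|\ge\lambda|g(+)|/4$. In part (b), $\eta=1$ and $|\Delta|\ge\gamma\lambda|g(+)|$.

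**Observed states.** Attach to each step an independent uniform index $I_t\in[2T^2]$. Let the observed state be $(d_t,\varphi(x_t,I_t))$, where $\varphi$ is a bijection onto a fixed label set. Every $\varphi$ gives a fully observed model in $\mathcal M$, with the same reward function and the same effect.

Draw $\varphi$ uniformly under each hypothesis. With probability at least $3/4$, the indices are distinct. On that event the labels form a uniform sequence of distinct symbols, independent of $(W_t,d_t)_{t\le T}$.

It therefore suffices to show that the two laws of $(W_t,d_t)_{t\le T}$ are within $1/2$ in total variation. The two laws of the full log are then within $3/4$. Le Cam's inequality gives $\mathcal R_T\ge(\Delta^2/8)(1-3/4)$, which is the claim in both parts.

**Part (a): counting redraws.** As in [1], augment the data with the refresh and tick markers. These markers and the assignments have the same law under both hypotheses.

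Condition on them. Distinct releases use disjoint read markers, so the released bits are independent. Each has mean $\lambda^{-k}g(w)$, where $w$ lists the $k$ assignments made while its register was filled. All other redrawn bits are fair. A sign with mean $m$ has KL divergence at most $m^2$ from a fair sign.

The release times are independent of the assignments, and their expected number is at most $\gamma T$. The total divergence is thus at most $\gamma T\lambda^{-2k}\|g\|^2\le1/2$. Pinsker's inequality gives the required bound.

**Part (b): hiding the refreshes.** Now $\rho=1$. Under the null, the displayed bits are independent fair signs, independent of all assignments and markers. The complete-data likelihood ratio through step $t$ is
$$\Gamma_t=\prod_{u\le t}\big(1+\mathbf 1\{\text{release at }u\}F(x_u)d_{u+1}\big).$$
Let $\mathcal F_t=\sigma(W_1,\dots,W_t,d_1,\dots,d_{t+1})$. The observed likelihood ratio is the martingale $\Lambda_t=\mathbb E_0[\Gamma_t\mid\mathcal F_t]$, and $\Lambda_t=1$ for $t\le k$.

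For $t>k$, a release occurs at $t$ exactly when $x_{t-k}$ is empty and steps $t-k,\dots,t$ have no refresh. On that event $\Gamma_{t-1}=\Gamma_{t-k-1}$. Averaging over the markers of those steps gives
$$\Lambda_t-\Lambda_{t-1}=\lambda\,d_{t+1}\,g(W_{t-k},\dots,W_{t-1})\ \mathbb E_0\big[\Gamma_{t-k-1}\mathbf 1\{x_{t-k}=\emptyset\}\mid\mathcal F_{t-k-1}\big].$$
The last factor lies in $[0,\Lambda_{t-k-1}]$ and is independent of $W_{t-k},\dots,W_{t-1}$. Consequently
$$\mathbb E_0\Lambda_t^2\le\mathbb E_0\Lambda_{t-1}^2+\|g\|^2\,\mathbb E_0\Lambda_{t-k-1}^2\le(1+\|g\|^2)\,\mathbb E_0\Lambda_{t-1}^2 .$$
The $\chi^2$ divergence is at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$. ∎

**Size of the state space.** Averaging $F$ over coordinate permutations preserves $g(+)$ and does not increase $\|g\|$. The register then needs to store only three letter counts, so $O(k^3T^2)$ states suffice.

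### C.2 Parity Responses: Proof of (7)

Take $k=\lceil\tau\rceil+j$ and $b\in[0,1]$. If $x$ has exactly $j$ nonzero letters, let $F(x)$ be $b$ times their product. Otherwise let $F(x)=0$. Then
$$g(w)=b\,\delta^ja^{\lceil\tau\rceil}\sum_{|B|=j}\prod_{i\in B}w_i,\qquad\|g\|^2=g(+)^2\Big/\binom kj .$$
Since $\gamma\le1/2$ and $\delta\le\gamma/2$, we have $a^{\lceil\tau\rceil}\ge1/64$ and $\lambda^{2k}\ge4^{-j-3}$. Also $\binom kj\ge\tau^j/j!$. We can therefore choose $b$ so that
$$g(+)^2=\min\Big\{\frac{(\delta\tau)^{2j}}{(64\,j!)^2},\ \frac{\tau^{j+1}}{2\cdot4^{j+3}\,j!\,T}\Big\}.$$
The hypothesis of Lemma 2(a) holds, and (7) follows. ∎

### C.3 Dual Analytic Responses: Lower Bound in Theorem 1

Let $\mathcal K_k=\{g_F:F\text{ complex},\ |F|\le1\}$. This set is compact, convex and balanced, and its members satisfy $|g(+)|\le\lambda^k$. If $N_0^*(\ell)\le1$, then $\prod_i\ell_{w_i}$ belongs to $\mathcal K_k$: use (8) and take $F(x)=\prod_ic_{x_i}$.

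**A one-parameter family.** By (4) and (I2), there is an admissible $\ell(\zeta)$ with
$$N_0^*(\ell(iy))\le1,\qquad N_1^*(\ell(1+iy))\le1,\qquad\ell_+(\alpha)=2^{-1/k}.$$
For $v\in\mathbb R$, define
$$g_v(w)=\frac1{2\pi}\int_{\mathbb R}e^{\zeta^2-v\zeta}\prod_{i=1}^k\ell_{w_i}(\zeta)\,dy,\qquad\zeta=\theta+iy .$$
By Cauchy's theorem, the integral does not depend on $\theta\in[0,1]$. On each such line, $\frac1{2\pi}\int|e^{\zeta^2}|\,dy<1$.

Taking $\theta=0$ shows that $g_v\in\mathcal K_k$. Taking $\theta=1$ and applying Minkowski's inequality shows that $\|g_v\|\le e^{-v}$. In particular,
$$|g_v(+)|\le\min\{\lambda^k,\ 2^{k/2}e^{-v}\}.\tag{11}$$

**One member has a large target value.** Taking $\theta=\alpha$ expresses $e^{\alpha v}g_v(+)$ as the Fourier transform of a continuous integrable function. By (11), it is integrable in $v$. Fourier inversion at $y=0$ gives
$$\int_{\mathbb R}e^{\alpha v}g_v(+)\,dv=e^{\alpha^2}\ell_+(\alpha)^k\ge\tfrac12 .$$
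Put $c_1=\log(1/\lambda)/(2\alpha)$ and $c_2=1/(1-\alpha)$. By (11), the regions $v<c_1k$ and $v>c_2k$ together contribute at most
$$\lambda^{k/2}/\alpha+(\sqrt2/e)^k/(1-\alpha)$$
in absolute value. This is below $1/4$ for large $k$. For every such $k$, some $v\in[c_1k,c_2k]$ therefore satisfies
$$|g_v(+)|\ge\frac{e^{-\alpha v}}{4c_2k}.$$

**Concatenation.** Fix this $k$ and $v$, and let $n=\lceil\log(2T)/(2v)\rceil$. The product of $n$ copies of $g_v$ on consecutive blocks of coordinates lies in $\mathcal K_{nk}$. Rotate it by a unit complex scalar so that its value at $(+,\dots,+)$ is positive, and take the real part. The result is $g=g_F$ for a real $F$ with $|F|\le1$, and
$$\|g\|^2\le e^{-2vn}\le\frac1{2T},\qquad g(+)\ge\Big(\frac{e^{-\alpha v}}{4c_2k}\Big)^n .$$
Lemma 2(b) yields
$$\liminf_{T\to\infty}\frac{\log\mathcal R_T}{\log T}\ge-\alpha-\frac{\log(4c_2k)}{c_1k}.$$
Letting $k\to\infty$ completes the proof of Theorem 1. ∎

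## Appendix D. Proof of Proposition 1

**Part 1.** Let $\theta_0$ solve $\lambda^{1-\theta_0}2^{\theta_0/2}=1$, so that $2(1-\theta_0)/\theta_0=\log2/\log(1/\lambda)$. By (9), $\alpha\ge\theta_0$. This is the stated inequality.

Suppose $\delta\ge\lambda/2$, that is, $\delta\ge a$. The functional $(\lambda,0)$ satisfies (8) with $c_0=c_+=1$ and $c_-=-a/\delta$. By (I1) and (I2), the upper bound in (9) is then an equality, so $\alpha=\theta_0$.

Suppose instead $\delta<a$. Choose $M>0$ with $\kappa:=a-\delta-\lambda e^{-M\theta_0}>0$. For $0<\epsilon<1$, set
$$Z(\zeta)=\big(1,\ \epsilon(e^{M(\zeta-\theta_0)}-1)\big).$$
Then $Z(\theta_0)=e_+$. Uniformly in $y$, we have $N_0(Z(iy))\le\lambda-\kappa\epsilon$ and $N_1(Z(1+iy))\le\sqrt2\,(1+O(\epsilon^2))$. For small $\epsilon$, (I1) gives $N_{\theta_0}(e_+)<1$. Hence $\alpha>\theta_0$.

**Part 2.** Use the coordinates $\xi_0=z_++z_-$ and $\xi_1=z_+-z_-$. Then $e_+=(1,1)$, the norm $N_1$ is Euclidean, and
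$$a|\xi_0|+\delta|\xi_1|\le N_0\le\lambda|\xi_0|+\delta|\xi_1| .$$
Apply (I4) at $\theta=\alpha$, where $(1-\alpha)q=\sigma$, and use (4). When $a=0$, the first claimed inequality is trivial.

**Part 3, lower bound.** Put $p=\gamma/L$. Since $u/(1+u)\le\log(1+u)\le u$, we have $\delta\le p\le\gamma+\delta\le1/4$. Let $h$ be the binary entropy of $p$, and let
$$J=p\log\frac p\delta+(1-p)\log\frac{1-p}a>0 .$$
Jensen's inequality and part 2 give
$$0\ge\log(a^\sigma+\delta^\sigma)\ge h-\sigma(h+J).$$
Thus $\beta=\sigma/(1-\sigma)\ge h/J$.

We have $p/\delta=(e^L-1)/L\le e^L$ and $1\le(1-p)/a\le1+\gamma/a$. Hence $J\le\gamma+\gamma/a\le7\gamma/3$. Also $h\ge p\log(1/p)=(\gamma/L)\log(\tau L)$. The lower bound follows.

**Part 3, upper bound.** For large $u$, use $\psi_j$ with $K=\lfloor\tau u\rfloor$ and $j=\lceil eu/L\rceil$. Since $\tau L\ge4$, eventually $j\le K$. Moreover,
$$eK\delta/j\le\delta\tau L=L/(e^L-1)\le e^{-L/2}.$$
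On $\mathcal M$, the bound (10) holds with $C_0=1$ for every $\delta$, and $|\pi P_+^Kr_+-V_+|\le2\lambda^K$. The bias is therefore at most
$$2\lambda^K+\sum_{i>j}\frac{(K\delta)^i}{i!}\le2\lambda^K+(eK\delta/j)^j=O(e^{-u}).$$
Also $\|\psi_j\|^2\le(eK/j)^j\le(\tau L)^j$. By Lemma 1, $T=\lceil Ke^{2u}(\tau L)^j\rceil$ steps give mean squared error $O(e^{-2u})$. Comparing with Theorem 1 as $u\to\infty$ yields $2+\beta\le2+e\log(\tau L)/L$. ∎

## Appendix E. Limitations

**Scope of the rates.** Theorem 1 determines the exponent under the refresh condition, up to a factor $T^{o(1)}$ in the risk. Its lower bound also applies to the larger class $\mathcal G$, where we prove a match only in the form of Corollary 1. The constants in that corollary depend on the order $j$. Below the threshold of Proposition 1, we characterize $\alpha$ by (4) and bound it, but do not give a closed form.

**State spaces and tuning.** The hard instances for Theorem 1 use $O(T^2\log^3T)$ states. Faster rates are possible for small or structured state spaces. The complex weights depend on $\gamma$ and $\delta$, and we do not study their computation or adaptation to unknown parameters.

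## References

[1] Y. Liu and Z. Zhang. Online causal configuration for networked systems via doubly robust steady-state learning. NeurIPS 2026. arXiv:2611.09665.

[2] V. Farias, A. Li, T. Peng and A. Zheng. Markovian interference in experiments. NeurIPS 2022.

[3] V. Farias, H. Li, T. Peng, X. Ren, H. Zhang and A. Zheng. Correcting for interference in experiments: a case study at Douyin. RecSys 2023.

[4] R. Johari, T. Peng and W. Xing. Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. Preprint, 2025.

[5] M. Cortez-Rodriguez, M. Eichhorn and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 2023.

[6] Y. Hu and S. Wager. Switchback experiments under geometric mixing. arXiv:2209.00197.

[7] V. Kandiros, C. Harshaw and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909.

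[8] N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 2022.

[9] M. Mehrabi and S. Wager. Off-policy evaluation in Markov decision processes under weak distributional overlap. Preprint, 2024.

[10] Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.

[11] D. Donoho and R. Liu. Geometrizing rates of convergence, II and III. *Annals of Statistics*, 1991.

[12] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. FOCS 2013.

[13] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. COLT 2017.

[14] A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Mathematica*, 1964.

[15] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

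[16] J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

[17] C. Dann, Y. Mansour, M. Mohri, A. Sekhari and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS 2021. arXiv:2106.11519.
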